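# Preemptive Influence Maximization in Time Independent of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Chen, Yu and Chen introduced preemptive influence maximization (PIM) and its boosted version (BPIM) in the self-activation independent cascade model. They obtained approximation ratios $1-\varepsilon$ and $1-1/e-\varepsilon$ in time $\tilde O(k(n+m)\varepsilon^{-2}\cdot\tilde\sigma/\mathrm{OPT})$, where $\tilde\sigma$ is an average single-node spread without competition. The factor $k\tilde\sigma/\mathrm{OPT}$ can be of order $n$ for BPIM and is unbounded for PIM.

We obtain the same ratios with running times that do not depend on $\mathrm{OPT}$. We solve every PIM instance in $O(n^3\varepsilon^{-2}\log n)$ time, and give much faster algorithms for both problems when the delay distributions are explicit and comparable. For example, take exponential delays with rates within a constant factor. Then, for every budget $k$, PIM takes $\tilde O(m+n/\varepsilon^2)$ time on every graph if the self-activation probabilities are bounded below, and BPIM takes $\tilde O(m+n/\varepsilon^3)$ time under weighted cascade for arbitrary self-activation probabilities. We also show that algorithms which only sample the delays, as the earlier ones do, need $\Omega(nm)$ time in the worst case.

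## 1 Introduction

Influence maximization asks for $k$ seeds in a network with $n$ nodes and $m$ edges whose cascade reaches as many nodes as possible [7]. Sun et al. [12] added two features to the independent cascade (IC) model: users may adopt spontaneously, and each adoption takes a random time. An activated node can then be credited to the source that reaches it first.

This gives two preemptive problems. PIM asks for the $k$ nodes that collect the most credit through spontaneous adoption. BPIM asks the same when the chosen nodes are guaranteed to adopt. Sun et al. prove that, with probability $1-n^{-\ell}$, their algorithms achieve ratio $1-\varepsilon$ for PIM and $1-1/e-\varepsilon$ for BPIM, in expected time

$$O\!\left(\frac{(k+\ell)(n+m)\log^2 n}{\varepsilon^2}\cdot\frac{\tilde\sigma}{\mathrm{OPT}}\right).\tag{1}$$

Here $\tilde\sigma$ is the expected IC spread of a node drawn in proportion to its in-degree.

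In classical influence maximization $\tilde\sigma\le\mathrm{OPT}$, so the last factor disappears. The same holds for the third, non-preemptive problem of [12], which we do not consider. In the preemptive problems, however, competition reduces $\mathrm{OPT}$ and leaves $\tilde\sigma$ unchanged. For BPIM, (1) can be of order $nm$. For PIM, it grows without bound as the self-activation probabilities tend to zero.

We remove this factor. Our bounds use the following parameters, defined in Section 2.

- $M\le n+m$ is $n$ plus the sum of the propagation probabilities.
- $w_{\max}\le M$ is one plus the largest total probability entering a node.
- $\alpha\le\sqrt m$ is the largest probability-weighted density of a subgraph.
- $\Lambda$ measures how much faster an edge can be than the self-activation of its head. It equals $1$ in the experiments of [12].
- $\kappa$ measures how much self-activation behavior varies between nodes.
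- $q_{\min}$ and $q_{\max}$ are the extreme self-activation probabilities.

The table omits logarithmic factors and takes $\ell$ constant.

| Problem | Access to delays | Expected time |
|---|---|---|
| BPIM and PIM [12] | sampling | $k(n+m)\tilde\sigma/(\varepsilon^2\,\mathrm{OPT})$ |
| BPIM, Theorem 1 | explicit | $m+\Lambda(M\min\{k,1/\varepsilon\}+kw_{\max})/\varepsilon^2$ |
| PIM, Theorem 2(a) | sampling | $n^3/\varepsilon^2$ |
| PIM, Theorem 2(b) | explicit | $m+\Lambda(q_{\max}/q_{\min})(M+kw_{\max})/\varepsilon^2$ |
| PIM, Theorem 2(c) | explicit | $m+\kappa n\min\{1+\alpha,\Lambda\kappa/q_{\min}\}/\varepsilon^2$ |

The parameters $\Lambda$ and $\kappa$ may be infinite. Even then, the algorithms of Theorems 1 and 2(b) satisfy (1) for constant $\ell$, after nearly linear preprocessing.

The fast algorithms rest on two ideas. First, we run the reverse search so that it pays only for edges whose delays expire before the race is decided, and we charge those edges to nodes that could have won the race. Second, once many nodes have entered the race, none is likely to win it. Deep searches therefore have small variance, and few of them are needed.

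In summary, we contribute (a) algorithms for BPIM and PIM whose running times do not depend on the optimum, including a fully polynomial scheme for all PIM instances; (b) a budget-independent PIM algorithm, which also estimates all Shapley centralities in the IC model in $\tilde O(n\sqrt m/\varepsilon^2)$ time; and (c) a lower bound showing that explicit access is necessary for our nearly linear bounds, and that our cubic bound is nearly optimal without it. All proofs are in the appendix.

### 1.1 Related Work

Borgs et al. [2] introduced reverse influence sampling. The algorithms of [12] adapt its refinement IMM [13]. We use IMM's repeated halving of a guess for the optimum, with fresh samples in each round to avoid the dependence issue identified in [3].

Seddighin [10] and Zhang [14] recently removed the factor $k$ for classical influence maximization. Zhang's bound is $O((n+m)\varepsilon^{-3}\log n)$. He reserves $O(\varepsilon k)$ cost-weighted random seeds and stops each search when it meets one, refining the sentinel sets of Guo et al. [6]. Our BPIM algorithm borrows this reserve. The reserve alone does not remove $\tilde\sigma/\mathrm{OPT}$, because a visited seed covers a preemptive sample only if its own delay expires in time.

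Guo et al. also use subset sampling to skip dead edges, and Spira [11] accelerates Dijkstra's algorithm by scanning sorted adjacency lists lazily. Our search combines these ideas for random edge lengths that are redrawn in every search.

Chen and Teng [4] estimate Shapley centrality, a special case of preemptive spread, by sharing the credit for a reverse reachable set among its members. Their time bound has a ratio like the one in (1) and can be of order $nm$. Our third PIM estimator generalizes this sharing and allocates samples to depths in the manner of multilevel Monte Carlo [5]. Conditioning on a nontrivial cascade, which our first PIM estimator uses, appears in [9]. The lower bound uses the standard change-of-measure argument for bandits [1].

## 2 Model and Problem Definition

### 2.1 Self-Activation Propagation Model

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ and $m\ge1$. In the model of [12], node $u$ self-activates with probability $q(u)$ and has a delay $\delta(u)\ge0$ with distribution function $F_u$. Edge $e$ is live with probability $p(e)>0$ and then has a delay $d_e\ge0$ with distribution function $F_e$. We set $d_e=\infty$ for dead edges.

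All these choices are independent. As in [12], the distribution functions are continuous, so ties have probability zero.

Put $P_e(t)=p(e)F_e(t)$ and $Q_u(t)=q(u)F_u(t)$. These vanish for $t\le0$, and we set $P_e(\infty)=p(e)$ and $Q_u(\infty)=q(u)$.

An algorithm is always given $G$, $p$ and $q$. With *sampling access* it can draw from any delay distribution in unit time. With *explicit access* it can evaluate each distribution function and its quantile function in unit time, as for exponential or uniform delays. Real arithmetic, logarithms and uniform random numbers have unit cost.

**Definition 1 (Instance parameters).** Let $w(v)=1+\sum_u p(u,v)$, $w(U)=\sum_{v\in U}w(v)$, $M=w(V)$ and $w_{\max}=\max_v w(v)$. Let

$$\alpha=\max_{\emptyset\ne U\subseteq V}\frac1{|U|}\sum_{e\in E\cap(U\times U)}p(e).$$

Let $\Lambda,\kappa\in[1,\infty]$ be the smallest values such that, for all $a,t\ge0$,

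$$F_{(u,v)}(t)\le\Lambda F_v(t)\quad\text{for all }(u,v)\in E,$$

$$Q_u(a+t)-Q_u(a)\le\kappa\,Q_v(t)\quad\text{for all }u,v\in V.$$

A set $U$ spans at most $\min\{m,|U|^2\}$ edges, so $\alpha\le\sqrt m$. Under weighted cascade, $w_{\max}\le2$, $M\le2n$ and $\alpha\le1$. Letting $t\to\infty$ shows that $q_{\max}\le\kappa q_{\min}$ when $\kappa$ is finite.

If all delays are exponential with rates within a factor $c$, then $\Lambda\le c$ and $\kappa\le c\,q_{\max}/q_{\min}$. If all nodes share a delay distribution with nonincreasing density, then $\kappa=q_{\max}/q_{\min}$, whatever the edge delays are.

### 2.2 Self-Activation Influence Maximization

Choose a root $r\in V$ uniformly at random, and let $\mathrm{dist}(u)$ be the distance from $u$ to $r$ under the lengths $d_e$. The *arrival time* of $u$ is $\mathrm{dist}(u)+\delta(u)$. The self-activated node with the earliest finite arrival time, if there is one, *wins* the root.

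The *preemptive reverse reachable set* $R$ consists of the nodes whose arrival time is finite and no later than that of any self-activated node. It is never empty. Sun et al. [12] show that the preemptive spread $\rho$ and the boosted preemptive spread $\rho^B$ satisfy

$$\rho(u)=n\Pr[u\text{ wins }r],\qquad \rho(S)=\sum_{u\in S}\rho(u),\qquad \rho^B(S)=n\Pr[S\cap R\ne\emptyset].\tag{2}$$

The reader may take (2) as the definition.

**Definition 2 (PIM and BPIM).** Given $1\le k\le n$, PIM maximizes $\rho(S)$ and BPIM maximizes $\rho^B(S)$ over $|S|\le k$. We write $\mathrm{OPT}$ for the optimum of the problem at hand.

For PIM we assume $q_{\max}>0$, since otherwise $\rho\equiv0$. Throughout, $0<\varepsilon<1$ and $\ell\ge1$, and we put

$$\eta=\varepsilon/8,\qquad L=(\ell+6)\ln n.$$

The notation $\tilde O$ hides polynomials in $\ell$ and $\log(n/\varepsilon)$.

### 2.3 Properties of Influence Spread Functions

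Let $\sigma_0=\rho(V)$ be the expected number of nodes activated without seeds.

**Lemma 1.**

1. For every $u$, $\rho(u)=n\,q(u)\Pr[u\in R]$.
2. For BPIM, $k\le\mathrm{OPT}\le n$.
3. For PIM, $kq_{\max}/n\le k\sigma_0/n\le\mathrm{OPT}\le knq_{\max}$.

## 3 Scalable Implementations

### 3.1 Lazy Reverse Search

The reverse search of [12] samples every in-edge of every node it visits. We instead reveal in-edges in batches of increasing delay.

For a node $v$ with in-edges, let $P^{\rm in}_v(t)=\sum_{e\text{ into }v}P_e(t)$. Preprocessing finds times $0=t_{-1}\le t_0\le\dots\le t_I=\infty$, depending on $v$, with $I=O(\log n)$ and

$$P^{\rm in}_v(t_i)\le2^{i+1}+1\quad(0\le i\le I),\qquad P^{\rm in}_v(t_i)\ge2^i\quad(0\le i<I).\tag{3}$$

Given $d_e>t_{i-1}$, edge $e$ is live with delay at most $t_i$ with probability

$$\pi_{e,i}=\frac{P_e(t_i)-P_e(t_{i-1})}{1-P_e(t_{i-1})}\le P_e(t_i),$$

where $0/0=0$.

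> **Algorithm 1: Lazy-Search**
>
> Keep a priority queue of timed events. To *settle* $v$ at time $t$:
>
> - Set $\mathrm{dist}(v)=t$, and draw $\delta(v)$ and the self-activation coin of $v$.
> - Insert the arrival of $v$ at time $t+\delta(v)$.
> - If $v$ has in-edges, insert the alarm $(v,0)$ at time $t$.
>
> Settle a uniform root at time $0$. Until the queue is empty or the caller halts the search, process the earliest event:
>
> 1. **Alarm $(v,i)$.** Select each in-edge $e$ of $v$ independently with probability $\pi_{e,i}$, and discard those selected earlier. For each remaining edge, draw $d_e$ conditioned on $(t_{i-1},t_i]$ and insert $e$ at time $\mathrm{dist}(v)+d_e$. If $i<I$, insert the alarm $(v,i+1)$ at time $\mathrm{dist}(v)+t_i$.
> 2. **Edge $(u,v)$.** The edge *fires*. If $u$ is unsettled, settle it at the current time.
> 3. **Arrival of $v$.** Report $v$ to the caller.

Let $J$ be the number of fired edges. At most $1+J$ nodes are settled.

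**Lemma 2.** With explicit access and $O((n+m)\log^2n)$ preprocessing, Lazy-Search settles nodes in order of distance and reports them in order of arrival, in a correctly distributed random world. For any halting rule based on the information revealed so far, its expected time is $O((1+\mathbb E J)\log n)$.

For $H\subseteq V$, the *$H$-search* halts upon reporting a node that is self-activated or belongs to $H$. Let $R_H$ be the set of reported nodes. It is the prefix of $R$ ending at the first member of $H$, or all of $R$ if there is none.

**Lemma 3.** The $H$-search satisfies

$$1+\mathbb E J\le\min\left\{2\Lambda\,\mathbb E[w(R_H)],\ \frac{(n+m)\tilde\sigma}{n}\right\}.$$

The first bound is the one that removes $\tilde\sigma/\mathrm{OPT}$. The search may settle far more nodes than it reports, but the reported nodes pay for all the work in expectation.

All our algorithms handle the unknown optimum in the same way. Let $g\ge0$ be an objective whose maximum $g^*$ lies in a known interval $[x_-,x_+]$ with $x_+/x_-\le n^2$. A *round at scale $x$* uses fresh randomness to build an estimate $\hat g$ and finds a feasible $S$ with $\hat g(S)\ge\beta\max\hat g$, where $\beta\in[1/2,1]$. The round is *accurate* if

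$$|\hat g(S')-g(S')|\le\eta\,(g(S')+x)\quad\text{for every feasible }S'.$$

The procedure **Halving** runs rounds at $x=x_+,x_+/2,\dots$ and returns the current $S$ as soon as $\hat g(S)\ge2x$ or $x\le x_-$.

**Lemma 4.** Suppose each round with $x\in[x_-/2,x_+]$ is accurate with probability at least $1-n^{-\ell-3}$ and takes expected time at most $a+b/x$. Then Halving takes expected time $O(a\log n+b/g^*)$, and with probability at least $1-n^{-\ell}$ its output satisfies $g(S)\ge(\beta-4\eta)g^*$.

### 3.2 Algorithm for BPIM

> **Algorithm 2: Lazy-BPIM**
>
> 1. Let $h=\lfloor\varepsilon k/2\rfloor$. Form $H$ from $h$ independent draws, each equal to $v$ with probability $w(v)/M$.
> 2. Run Halving on $g(S)=\rho^B(H\cup S)$, $|S|\le k-h$, with $[x_-,x_+]=[k/2,n]$. A round at scale $x$ does the following.
>    - Run $\theta=\lceil3n(2k\ln n+L)/(\eta^2x)\rceil$ independent $H$-searches.
>    - Let $\hat g(S)$ be $n$ times the fraction of the sets $R_H$ that meet $H\cup S$.
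>    - Choose $S$ by greedy maximum coverage.
> 3. Return $H\cup S$.

**Theorem 1.** With explicit access, Lazy-BPIM returns a set $S^o$ of at most $k$ nodes such that

$$\rho^B(S^o)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$$

with probability at least $1-n^{-\ell}$. Its expected running time is

$$O\!\left((n+m)\log^2n+\frac{(k+\ell)\log^2n}{\varepsilon^2}\min\left\{\Lambda\Big(\frac{M}{1+\varepsilon k}+w_{\max}\Big),\ \frac{(n+m)\tilde\sigma}{\mathrm{OPT}}\right\}\right).$$

The algorithm does not need to know $\Lambda$, and the first term of the minimum does not involve $q$. For constant $\Lambda$ and $\ell$, the time is $O(k(n+m)\varepsilon^{-2}\log^2n)$ on every graph. It is $O((n+m)\varepsilon^{-3}\log^2n)$ whenever $kw_{\max}=O(n+m)$, which holds for every budget under weighted cascade.

### 3.3 Algorithm for PIM

We run Halving on $g=\rho$ with $[x_-,x_+]=[kq_{\max}/n,\ knq_{\max}]$. Each round computes estimates $\hat\rho(u)$ and selects the $k$ largest, so $\beta=1$. The round is accurate if

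$$|\hat\rho(u)-\rho(u)|\le\eta\,(\rho(u)+x/k)\quad\text{for all }u.\tag{4}$$

We give three estimators.

**Forward estimator.** Let $q_*=1-\prod_u(1-q(u))$. Simulate $\lceil3knq_*L/(\eta^2x)\rceil$ cascades conditioned on at least one self-activation. Let $\hat\rho(u)$ be $q_*$ times the average number of nodes won by $u$.

**Reverse estimator.** Generate $\lceil3knq_{\max}L/(\eta^2x)\rceil$ copies of $R$ with the $\emptyset$-search. Let $\hat\rho(u)$ be $nq(u)$ times the fraction that contain $u$.

**Multilevel estimator.** This estimator is given $\kappa$, which must be finite. Any upper bound can be used in its place.

Let $\nu$ be the number of nodes that can reach the root, and let $D_1\le\dots\le D_\nu$ be their distances. Put $D_i=\infty$ for $i>\nu$. The *levels* are the powers of two $s=1,2,4,\dots$ with $s\le n$. The windows $[D_s,D_{2s})$ partition $[0,\infty)$.

Let $T_{-u}$ be the earliest arrival time of a self-activated node other than $u$, or $\infty$ if there is none. Define

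$$Z_{u,s}=\Big[Q_u\big(\min\{T_{-u},D_{2s}\}-\mathrm{dist}(u)\big)-Q_u\big(D_s-\mathrm{dist}(u)\big)\Big]_+,$$

with $Z_{u,s}=0$ if $D_s$ or $\mathrm{dist}(u)$ is infinite. This is the probability that $u$ wins during window $s$, conditioned on everything except its own coin and delay.

A *level-$s$ search* runs Lazy-Search until $2s$ nodes are settled or two self-activated nodes are reported. Put

$$K=L+\ln(8/\eta),\qquad b_s=\kappa\min\{q_{\min},2K/s\},\qquad\alpha^*=\min\{1+\alpha,\Lambda\kappa/q_{\min}\}.$$

**Lemma 5.** For every $u$, we have $\rho(u)=n\sum_s\mathbb E Z_{u,s}$, and $\Pr[Z_{u,s}>b_s]\le2e^{-K}$ for every level $s$.

**Lemma 6.** A level-$s$ search determines all nonzero values $Z_{u,s}$ in expected time $\tilde O(\alpha^*)\cdot\mathbb E\min\{\nu,2s\}$.

The range of a level thus falls at the rate at which its cost rises.

> **Algorithm 3: Multilevel round at scale $x$**
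>
> 1. Set $\hat\rho\equiv0$.
> 2. For each level $s$, run $N_s=\lceil12knLb_s/(\eta^2x)\rceil$ independent level-$s$ searches.
> 3. After each search, add $(n/N_s)\min\{Z_{u,s},b_s\}$ to $\hat\rho(u)$ for every settled $u$.

**Theorem 2.** With any of the three estimators, Halving returns a set $S^o$ of at most $k$ nodes such that

$$\rho(S^o)\ge(1-\varepsilon)\,\mathrm{OPT}$$

with probability at least $1-n^{-\ell}$. The expected running times are as follows.

(a) The forward estimator, with sampling access, takes $O(\ell n^3\varepsilon^{-2}\log n)$.

(b) The reverse estimator, with explicit access, takes

$$O\!\left((n+m)\log^2n+\frac{\ell\log^2n}{\varepsilon^2}\min\left\{\Lambda\frac{q_{\max}}{q_{\min}}(M+kw_{\max}),\ \frac{q_{\max}k(n+m)\tilde\sigma}{\mathrm{OPT}}\right\}\right).$$

(c) The multilevel estimator, with explicit access, takes

$$\tilde O\!\left(m+\frac{\kappa n}{\varepsilon^2}\min\left\{1+\alpha,\ \frac{\Lambda\kappa}{q_{\min}}\right\}\right).$$

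Part (c) does not depend on $k$. For constant $\kappa$, it is at most $\tilde O(n\sqrt m/\varepsilon^2)$ for arbitrary propagation delays and arbitrarily small $q$. If in addition either $\alpha$ or $\Lambda/q_{\min}$ is constant, it is $\tilde O(m+n/\varepsilon^2)$.

**Corollary 3.** Let $\psi$ be the Shapley centrality of an IC instance. In expected time $\tilde O(m+(1+\alpha)n/\varepsilon^2)$, which is at most $\tilde O(n\sqrt m/\varepsilon^2)$, one can compute $\hat\psi$ such that, with probability at least $1-n^{-\ell}$,

$$|\hat\psi(u)-\psi(u)|\le\varepsilon(\psi(u)+1)\quad\text{for all }u.$$

## 4 Limits of Sampling Access

**Theorem 4.** Let $N\ge40$ and $1\le B\le N$ be integers, and let $0<\varepsilon\le1/2$. There is a family of instances with $n=\Theta(N)$, $m=\Theta(NB)$, $p\equiv q\equiv1$ and $k=1$ with the following property. Any algorithm with sampling access that returns a $(1-\varepsilon)$-approximate PIM solution with probability at least $2/3$ on each instance draws $\Omega(nm/\varepsilon^2)$ delays in expectation on one of them. For $B=1$, the graph is an oriented tree and $\Lambda\le11$.

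The theorem has three consequences.

- Taking $B=N$ shows that Theorem 2(a) is optimal in $n$ and $\varepsilon$ under sampling access, up to a logarithmic factor.
- Since $q\equiv1$ gives $\rho=\rho^B$, even a $1/2$-approximation for BPIM needs $\Omega(nm)$ draws.
- On the trees obtained for $B=1$, every algorithm with sampling access, including those of [12], needs quadratic time. Theorems 1 and 2(b) give $O(n\varepsilon^{-2}\log^2n)$ on the same trees for constant $\ell$.

## 5 Conclusion and Future Work

Both preemptive problems can be approximated in time independent of the optimum, and in nearly linear time for natural classes of delays. We have not obtained nearly linear time for arbitrary explicit distributions, and we do not know whether the term $kw_{\max}$ in Theorem 1 is necessary. An experimental evaluation is also left for future work.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

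[2] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[3] W. Chen. An issue in the martingale analysis of the influence maximization algorithm IMM. *CSoNet*, 2018.

[4] W. Chen, S.-H. Teng. Interplay between social influence and network centrality: a comparative study on Shapley centrality and single-node-influence centrality. *WWW*, 2017.

[5] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[6] Q. Guo, S. Wang, Z. Wei, M. Chen. Influence maximization revisited: efficient reverse reachable set generation with bound tightened. *SIGMOD*, 2020.

[7] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[8] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

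[9] H. T. Nguyen, T. P. Nguyen, T. N. Vu, T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. *SIGMETRICS*, 2017.

[10] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[11] P. Spira. A new algorithm for finding all shortest paths in a graph of positive arcs in average time $O(n^2\log^2n)$. *SIAM J. Comput.*, 1973.

[12] L. Sun, A. Chen, P. S. Yu, W. Chen. Influence maximization with spontaneous user adoption. *WSDM*, 2020. arXiv:1906.02296.

[13] Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: a martingale approach. *SIGMOD*, 2015.

[14] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## Appendix: Proofs of Theorems and Lemmas

We use standard Chernoff bounds. If $Y$ is a sum of independent variables in $[0,b]$, $y>0$ and $0<\eta'\le1$, then

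$$\Pr\big[|Y-\mathbb EY|>\eta'(\mathbb EY+y)\big]\le2\exp\big(-\eta'^2y/(3b)\big).\tag{5}$$

For a sum $Y$ of independent indicators,

$$\Pr[Y<\mathbb EY/2]\le e^{-\mathbb EY/8},\qquad\Pr[Y\ge2\mathbb EY+y]\le e^{-y}.\tag{6}$$

Let $\tau_u=\delta(u)$ if $u$ self-activates, and $\tau_u=\infty$ otherwise. By continuity, we may realize $d_e$ and $\tau_u$ as quantile transforms of independent uniform variables $\xi_e,\xi_u\in[0,1]$. Then, almost surely, $e$ is live exactly when $\xi_e<p(e)$, node $u$ self-activates exactly when $\xi_u<q(u)$, and

$$P_e(d_e)=\min\{\xi_e,p(e)\},\qquad Q_u(\tau_u)=\min\{\xi_u,q(u)\}.\tag{7}$$

### Proof of Lemma 1

Node $u$ wins exactly when it self-activates and lies in $R$. Whether $u\in R$ does not depend on the coin of $u$. This proves part 1.

A uniform $k$-set meets the nonempty set $R$ with probability at least $k/n$. Part 2 follows from (2).

For part 3, a node with probability $q_{\max}$ is activated at least that often, so $\sigma_0\ge q_{\max}$. The $k$ largest values of $\rho$ sum to at least $k\sigma_0/n$, and each is at most $nq_{\max}$ by part 1. ∎

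### Proof of Lemma 2

*Preprocessing.* Let $v$ have in-degree $c\ge1$. For each in-edge $e$, consider the values $2^j/c<p(e)$ with $j\ge0$. Let $\hat P_e(t)$ be the largest such value that is at most $P_e(t)$, or $0$ if there is none. Then $\hat P_e\le P_e\le2\hat P_e+1/c$. Hence $\hat P=\sum_e\hat P_e$ satisfies

$$\hat P\le P_v^{\rm in}\le2\hat P+1.$$

The step function $\hat P$ has $O(c\log n)$ breakpoints. We compute them by quantile evaluations and sort them in $O(c\log^2n)$ time.

Let $t_i$ be the first time at which $\hat P\ge2^i$. Let $I$ be the first index for which there is no such time, and put $t_I=\infty$. Since $\hat P\le c$, we have $I=O(\log n)$. The lower bound in (3) is immediate. For $t<t_i$ we have $P_v^{\rm in}(t)\le2^{i+1}+1$, and continuity gives the upper bound.

For each batch $i$, list separately the edges with $\pi_{e,i}=1$. Lay out the others as consecutive intervals of lengths $-\ln(1-\pi_{e,i})$. A unit-rate Poisson process hits these intervals independently with the required probabilities. The next hit interval is found by one exponential jump from the end of the previous hit interval, followed by a binary search. A batch therefore costs $O(\log n)$, plus $O(\log n)$ per selected edge. These tables take $O(c\log n)$ time to build.

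*Correctness.* By the definition of $\pi_{e,i}$, the edge delays are independent and correctly distributed, where an edge never selected in any batch is dead. Every edge event is inserted before its time. The search is therefore Dijkstra's algorithm on the reversed graph.

*Time.* Each queue operation costs $O(\log n)$. After a search, we reset only the entries it touched. It remains to count alarms and selected edges.

Fix $v$, and let $\mathcal E_i$ be the event that alarm $(v,i)$ is processed. This event is determined before the coins of that batch are drawn. By (3), the expected number of alarms and selections at $v$ is $O(\sum_i2^i\Pr[\mathcal E_i])$.

For $i\ge1$, let $Y_i$ be the number of in-edges of $v$ with delay at most $t_{i-1}$ in the full random world. Then $\mathbb EY_i\ge2^{i-1}$. On $\mathcal E_i$, all these edges have fired. So if $J_v$ counts the fired in-edges of $v$,

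$$\sum_{i\ge1}2^i\mathbf 1[\mathcal E_i]\le8J_v+\mathbf 1[v\text{ is settled}]\sum_{i\ge1}2^i\mathbf 1[Y_i<2^{i-2}].$$

Indeed, the nonzero terms on the left with $Y_i\ge2^{i-2}$ sum to at most twice the largest of them, which is at most $4J_v$.

The event that $v$ is settled is determined before its in-edges are examined, so it is independent of the $Y_i$. By (6), the last sum has expectation at most $\sum_i2^i\exp(-2^{i-4})=O(1)$. The expected count at $v$, including batch $0$, is therefore $O(\mathbb EJ_v+\Pr[v\text{ is settled}])$. Summing over $v$ gives $O(1+\mathbb EJ)$. ∎

### Proof of Lemma 3

Fix an edge $e=(u,v)$, and assume $\Lambda<\infty$. We show that

$$\Pr[e\text{ fires}]\le2\Lambda\,p(e)\Pr[v\in R_H].\tag{8}$$

Condition on the root and on all randomness except $d_e$ and $\delta(v)$. This fixes $\mathrm{dist}(v)$, since a shortest path from $v$ uses no in-edge of $v$. If $\mathrm{dist}(v)=\infty$, then $e$ cannot fire, so assume it is finite.

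Call a node *terminal* if it is self-activated or belongs to $H$. Let $T^\circ\in[0,\infty]$ be the earliest arrival time of a terminal node other than $v$ in the graph without $e$. Put $X=T^\circ-\mathrm{dist}(v)$ and $y=P_e(X)$.

The search halts no later than $T^\circ$. So $e$ fires with conditional probability at most $y$.

Conversely, suppose $\delta(v)\le\min\{X,d_e\}$. Another terminal node arrives no earlier than $T^\circ$ along paths avoiding $e$, and no earlier than $\mathrm{dist}(v)+d_e$ along paths using $e$. Hence $v\in R_H$. By the definition of $\Lambda$, by (7), and because $y\le p(e)$, the conditional probability that $v\in R_H$ is at least

$$\mathbb E\,F_v(\min\{X,d_e\})\ge\frac{\mathbb E\,P_e(\min\{X,d_e\})}{\Lambda p(e)}=\frac{\mathbb E\min\{y,\xi_e\}}{\Lambda p(e)}=\frac{y-y^2/2}{\Lambda p(e)}\ge\frac{y}{2\Lambda p(e)}.$$

This proves (8). Summing over edges gives $\mathbb EJ\le2\Lambda\,\mathbb E[w(R_H)-|R_H|]$. The first bound follows because $|R_H|\ge1$.

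For the second bound, let $\sigma(v)$ be the IC spread of $v$. Edge $e=(u,v)$ fires only if it is live and $v$ can reach the root. These events are independent, with probabilities $p(e)\le1$ and $\sigma(v)/n$. Thus $\mathbb EJ\le m\tilde\sigma/n$. Finally, $\tilde\sigma\ge1$. ∎

### Proof of Lemma 4

There are at most $2\log_2n+2\le n^3$ rounds, and all have $x\ge x_-/2$. So all are accurate with probability at least $1-n^{-\ell}$. Assume this event.

In the last round, either $x\le x_-$ or $2x\le\hat g(S)\le(1+\eta)g^*+\eta x$. In both cases $x\le g^*$, so every estimation error is at most $2\eta g^*$. Therefore

$$g(S)\ge\beta(1-2\eta)g^*-2\eta g^*\ge(\beta-4\eta)g^*.$$

For the time, an accurate round with $x\le g^*/8$ has $\hat g(S)\ge\beta(1-2\eta)g^*\ge g^*/4\ge2x$, so it is the last. The first scale with $x\le g^*/8$ exceeds $g^*/16$, and the terms $b/x$ up to that scale sum to $O(b/g^*)$. The $j$-th later round is reached with probability at most $4^{-j}$ and has $b/x\le16\cdot2^jb/g^*$. These terms also sum to $O(b/g^*)$ in expectation. ∎

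### Proof of Theorem 1

*Approximation.* Fix $H$, and let $S^*$ be an optimal set of size $k$. Whenever $S^*$ meets $R$, a uniform $(k-h)$-subset of $S^*$ meets $R$ with probability at least $1-h/k$. Hence

$$(1-\varepsilon/2)\,\mathrm{OPT}\le g^*\le\mathrm{OPT},$$

and $g^*\in[k/2,n]$ by Lemma 1.

The set $R_H$ meets $H\cup S$ exactly when $R$ does, so $\hat g$ is unbiased. Apply (5) with $b=n/\theta$ and $y=x$, and take a union bound over at most $n^{2k}$ feasible sets. A round is then inaccurate with probability at most $2e^{-L}\le n^{-\ell-3}$.

The function $\hat g$ is a nonnegative constant plus a coverage function, so greedy achieves $\beta=1-1/e$ [8]. Lemma 4 gives the ratio

$$(1-1/e-\varepsilon/2)(1-\varepsilon/2)\ge1-1/e-\varepsilon.$$

*Time.* With a heap, greedy takes $O(\log n)$ time per node and per element of a sampled set. By Lemmas 2 and 4, the expected time after preprocessing is

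$$O\!\left(n\log^2n+\frac{(k+\ell)n\log^2n}{\varepsilon^2\,\mathrm{OPT}}(1+\mathbb EJ)\right),$$

where the expectation now includes the choice of $H$. By Lemma 3, it suffices to prove

$$\mathbb E[w(R_H)]\le\Big(\frac{6M}{1+\varepsilon k}+w_{\max}\Big)\frac{\mathrm{OPT}}n.\tag{9}$$

If $h=0$, then $\varepsilon k<2$ and $\mathbb E[w(R)]=\sum_vw(v)\rho^B(\{v\})/n\le M\,\mathrm{OPT}/n$. This gives (9).

For $h\ge1$ we adapt the prefix argument of [14]. Fix $R=(v_1,v_2,\dots)$ in order of arrival. We have $v_j\in R_H$ exactly when $H$ avoids $v_1,\dots,v_{j-1}$. Given this, each draw equals $v_j$ with probability at least $w(v_j)/M$. So $v_j\in H$ with conditional probability at least $1-e^{-y}\ge y/(1+y)$, where $y=hw(v_j)/M$. Therefore

$$w(v_j)\Pr[v_j\in R_H]\le\Big(\frac Mh+w(v_j)\Big)\Pr[v_j\text{ is the first member of }H\text{ in }R].$$

Sum over $j$ and average over $R$. Since $|H|\le k$, we obtain

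$$\mathbb E[w(R_H)]\le\Big(\frac Mh+w_{\max}\Big)\Pr[H\cap R\ne\emptyset]\le\Big(\frac Mh+w_{\max}\Big)\frac{\mathrm{OPT}}n.$$

Finally, $\varepsilon k\ge2$ gives $h\ge\varepsilon k/4\ge(1+\varepsilon k)/6$, which proves (9). ∎

### Proof of Lemma 5

Node $u$ wins during window $s$ exactly when

$$D_s\le\mathrm{dist}(u)+\tau_u<\min\{T_{-u},D_{2s}\}.$$

The other quantities in this inequality are independent of $\tau_u$, so its conditional probability is $Z_{u,s}$. Summing over windows proves the identity.

We always have $Z_{u,s}\le q(u)\le\kappa q_{\min}$. So for the tail bound we may assume that $2K/s<q_{\min}$, which implies $s\ge2$, and that $D_s<\infty$. We claim that $Z_{u,s}\le\kappa\xi_v$ for every $v\ne u$ among the $s$ nodes nearest the root.

- If $\tau_v<\infty$, then $T_{-u}\le D_s+\tau_v$. So $Z_{u,s}$ is at most the increase of $Q_u$ over an interval of length $\tau_v$. This is at most $\kappa Q_v(\tau_v)=\kappa\xi_v$.
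- If $\tau_v=\infty$, then $Z_{u,s}\le q(u)\le\kappa q(v)\le\kappa\xi_v$.

The $s$ nearest nodes are determined by the root and the edges, independently of the variables $\xi_v$. Split them into two equal halves. Each half contains a node with $\xi_v\le2K/s$, except with probability $(1-2K/s)^{s/2}\le e^{-K}$. If both halves do, one of these two nodes differs from $u$, and $Z_{u,s}\le2\kappa K/s=b_s$. ∎

### Proof of Lemma 6

The search processes all events before the earlier of $D_{2s}$ and the second self-activated arrival. This time is at least $\min\{T_{-u},D_{2s}\}$ for every $u$, so all these minima are known when it ends. Unsettled nodes have $Z_{u,s}=0$. If fewer than $s$ nodes are settled, all values are zero. Otherwise $D_s$ is known, and each settled node takes constant time.

Let $U_0$ be the settled set, so $1\le|U_0|\le\min\{\nu,2s\}$. By Lemma 2, it suffices to show that $\mathbb EJ=\tilde O(\alpha^*)\,\mathbb E|U_0|$.

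For each level $t$, put $\varphi_t=2\Lambda\kappa K/(q_{\min}t)$. The following statements hold together except with probability $O(n^{-2})$.

1. Every nonempty $U\subseteq V$ spans at most $(2\alpha+L)|U|$ live edges.
2. For every level $t$, every nonempty $U$, and every $U'\subseteq U$ with $|U'|\le t$, at most $(2t\varphi_t+L)|U|$ edges from $U$ to $U'$ have $\xi_e\le\varphi_t$.
3. For every level $t\le\nu$ with $2K/t<q_{\min}$, two of the $t$ nearest nodes have $\xi_v\le2K/t$.

The counts in statements 1 and 2 have means at most $\alpha|U|$ and $t\varphi_t|U|$. By (6), each exceeds its bound with probability at most $e^{-L|U|}\le n^{-7|U|}$. There are at most $n^{3j}$ triples $(t,U,U')$ with $|U|=j$, so a union bound applies. Statement 3 fails with probability at most $2ne^{-K}$, by the argument in Lemma 5. Since $J\le n^2$, the exceptional event contributes $O(1)$ to $\mathbb EJ$.

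Assume all three statements. Every fired edge is live and has both ends in $U_0$. Statement 1 therefore gives $J\le(2\alpha+L)|U_0|$.

For the other bound, let $e$ be a fired edge whose head $v$ has distance rank in $[t,2t)$. We claim that $\xi_e\le\varphi_t$. If $2K/t\ge q_{\min}$, then $\varphi_t\ge1$ and there is nothing to prove.

Otherwise, the two nodes of statement 3 are self-activated. Let $v'$ be the one with the larger delay, and put $y=\tau_{v'}$. The search halts by time $D_t+y$, and $\mathrm{dist}(v)\ge D_t$. So $d_e\le y$, and

$$\xi_e=P_e(d_e)\le\Lambda F_v(y)\le\frac{\Lambda Q_v(y)}{q_{\min}}\le\frac{\Lambda\kappa Q_{v'}(y)}{q_{\min}}=\frac{\Lambda\kappa\,\xi_{v'}}{q_{\min}}\le\varphi_t.$$

Apply statement 2 with $U=U_0$ and with $U'$ the settled nodes of rank in $[t,2t)$. Summing over the $O(\log n)$ levels gives $J=\tilde O(\Lambda\kappa/q_{\min})|U_0|$. ∎

### Proof of Theorem 2

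For each estimator we verify (4) and bound the time of a round. Lemma 4 then gives the ratio $1-4\eta\ge1-\varepsilon$ and the total time. Selecting the $k$ largest estimates costs $O(n\log n)$ per round.

The forward estimator is unbiased because a cascade with no self-activation gives no credit. The reverse estimator is unbiased by Lemma 1. In both, $\hat\rho(u)$ is a sum of independent nonnegative terms, each at most $\eta^2x/(3kL)$. By (5) with $y=x/k$, condition (4) fails with probability at most $2ne^{-L}\le n^{-\ell-3}$. Since $x\le knq_{\max}\le knq_*$, rounding up at most doubles their sample sizes.

**(a)** Number the nodes. Choose the first self-activated node $i$ with probability $q(i)\prod_{j<i}(1-q(j))/q_*$, and flip the later coins independently. This samples the conditional distribution in $O(n)$ time.

Run multi-source Dijkstra with arrays, recording the winner of each node. This costs $O(n)$ per activated node and uses only sampled delays. The conditional expected number of activated nodes is $\sigma_0/q_*$. The simulations of a round therefore cost

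$$O\!\left(\frac{knq_*L}{\eta^2x}\cdot\frac{n\sigma_0}{q_*}\right)=O\!\left(\frac{n^2L}{\eta^2}\cdot\frac{k\sigma_0}{x}\right).$$

By Lemma 1, $k\sigma_0/\mathrm{OPT}\le n$, which gives (a).

**(b)** By Lemmas 2 and 4, the time after preprocessing is

$$O\!\left(n\log^2n+\frac{knq_{\max}L\log n}{\varepsilon^2\,\mathrm{OPT}}(1+\mathbb EJ)\right).$$

The second bound of Lemma 3 gives the second term of the minimum. For the first term, assume $q_{\min}>0$. The $k$ largest values of $\rho$ sum to $\mathrm{OPT}$, and every other value is at most $\mathrm{OPT}/k$. So Lemma 1 gives

$$\mathbb E[w(R)]\le\frac{\sum_vw(v)\rho(v)}{nq_{\min}}\le\frac{(w_{\max}+M/k)\,\mathrm{OPT}}{nq_{\min}}.$$

The first bound of Lemma 3 completes (b).

**(c)** There are at most $n$ levels, and $Z_{u,s}\le q_{\max}$. By Lemma 5, the bias due to truncation satisfies

$$0\le\rho(u)-\mathbb E\hat\rho(u)\le2n^2q_{\max}e^{-K}\le\frac{\eta q_{\max}}{4n}\le\frac{\eta x}{2k},$$

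where the last step uses $x\ge x_-/2$.

Each of the independent terms of $\hat\rho(u)$ is at most $nb_s/N_s\le(\eta/2)^2x/(3kL)$. Apply (5) with $\eta'=\eta/2$ and $y=x/k$, and add the bias. Condition (4) again fails with probability at most $2ne^{-L}$.

For the time, note that

$$b_s\min\{\nu,2s\}\le4\kappa K\min\{q_{\min}\nu,1\}.$$

The root is activated whenever one of the $\nu$ nodes that reach it self-activates. Therefore

$$\frac{\sigma_0}n\ge\mathbb E\big[1-e^{-q_{\min}\nu}\big]\ge\frac12\,\mathbb E\min\{q_{\min}\nu,1\}.$$

Together these give $b_s\,\mathbb E\min\{\nu,2s\}\le8\kappa K\sigma_0/n$.

Rounding up $N_s$ adds at most one search per level, at expected cost $O((n+m)\log n)$ each. By Lemma 6, a round therefore takes expected time

$$\tilde O\!\left(n+m+\frac{\kappa\alpha^*}{\varepsilon^2}\cdot\frac{k\sigma_0}{x}\right).\tag{10}$$

Lemma 4 and the inequality $k\sigma_0/\mathrm{OPT}\le n$ give (c). ∎

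### Proof of Corollary 3

Chen and Teng [4] prove that $\psi(u)=n\,\mathbb E\big[\mathbf 1[u\text{ reaches }r]/\nu\big]$.

Set $q\equiv1$. Let the self-activation delays be uniform on $[0,1]$, and let the edge delays be uniform on $[0,\zeta]$ with $\zeta=\varepsilon/(4n^4)$. Then $\kappa=1$ and $\sigma_0=n$.

Except with probability at most $n^3\zeta$, no two self-activation delays are within $n\zeta$ of each other. In that case the winner is the node of smallest self-activation delay among those reaching $r$. That node is uniform among them, so $|\rho(u)-\psi(u)|\le n^4\zeta=\varepsilon/4$.

Run one multilevel round with $k=x=1$. The error bound follows from (4), and the time bound from (10) and Lemma 2. ∎

### Proof of Theorem 4

*Construction.* The nodes are sources $x_1,\dots,x_N$, relays $y_1,\dots,y_B$, a hub $z$, and $2N+2$ followers. Every source points to every relay, every relay points to $z$, and $z$ points to every follower. If $B=1$, we omit the separate hub and let $z=y_1$.

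Call the $NB$ source-to-relay delays and the $B$ self-activation delays of the relays *clocks*. There are $C=(N+1)B$ clocks. An edge clock is owned by its source, and a self-activation clock by its relay.

Put $\gamma=20\varepsilon\le10$. Let $\mu_0$ be the exponential distribution with rate $1$. Let $\mu_1$ have hazard rate $1+\gamma$ on $[0,1/C]$ and hazard rate $1$ afterwards. In instance $\mathcal I_i$, for $1\le i\le N$, the clocks of $x_i$ have distribution $\mu_1$ and all other clocks have distribution $\mu_0$. In the auxiliary instance $\mathcal I_0$, all clocks have distribution $\mu_0$.

The remaining delays depend on a small $\zeta>0$:

- Source self-activation delays and relay-to-hub delays are uniform on $[0,\zeta]$.
- Hub-to-follower delays and follower self-activation delays are uniform on $[0,1/\zeta]$.
- If $B>1$, then $\delta(z)$ is uniform on $[1/\zeta,2/\zeta]$.

The distribution function of $\mu_1$ is at most $1+\gamma$ times that of $\mu_0$. Hence $\Lambda\le11$ when $B=1$.

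*Values.* Consider $\mathcal I_i$ in the limit $\zeta\to0$. The hub is won by the owner of the smallest clock. Each follower goes to that owner with conditional probability $1/2$, and otherwise wins itself.

Some clock expires by time $1/C$ with probability $\phi\ge1-1/e$. Given this, the smallest clock is chosen in proportion to the initial hazard rates. Otherwise it is uniform. A source other than $x_i$ therefore wins the hub with probability

$$\phi\frac{B}{C+\gamma B}+(1-\phi)\frac BC\le\frac1{N+1}.$$

Since $N\ge40$ and $\gamma\le10$, the probability for $x_i$ is larger by

$$\frac{\phi\gamma}{N+1+\gamma}\ge\frac{\gamma}{2(N+1)}.$$

Let $\rho_0$ be the common limiting spread of the sources other than $x_i$. Such a source wins itself, and by symmetry it wins each relay with probability at most $1/N$. Thus

$$1\le\rho_0\le1+\frac BN+\frac{N+2}{N+1}\le4.$$

A relay wins itself and the hub no more often than such a source does, so its spread is at most $\rho_0$. A follower has spread at most $1$, and a separate hub has limiting spread $0$.

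The source $x_i$ wins each relay and the hub at least as often as any other source, and it gains at least $\gamma/2$ more from the followers. So for every $u\ne x_i$, in the limit,

$$\frac{\rho(u)}{\rho(x_i)}\le\frac{\rho_0}{\rho_0+\gamma/2}\le\frac1{1+2.5\varepsilon}<1-\varepsilon.$$

Fix $\zeta$ small enough that $\rho(u)<(1-\varepsilon)\rho(x_i)$ holds for all $i$ and all $u\ne x_i$. A successful algorithm must then output $x_i$ on $\mathcal I_i$.

*Number of draws.* Suppose the expected number of draws is at most $T$ on every $\mathcal I_i$ with $i\ge1$. Abort the algorithm if it attempts more than $10T$ draws. By Markov's inequality, it still succeeds with probability greater than $1/2$.

Let $T_i$ be the expected number of draws that this truncated algorithm makes from the clocks of $x_i$ on $\mathcal I_0$. Then $\sum_iT_i\le10T$. A direct calculation gives

$$\mathrm{KL}(\mu_0\,\|\,\mu_1)=(1-e^{-1/C})\big(\gamma-\ln(1+\gamma)\big)\le\frac{\gamma^2}{2C}.$$

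By the chain rule for relative entropy and Pinsker's inequality,

$$\Pr_{\mathcal I_i}[\text{output }x_i]\le\Pr_{\mathcal I_0}[\text{output }x_i]+\sqrt{\frac{T_i\gamma^2}{4C}}.$$

Averaging over $i$ and using concavity of the square root,

$$\frac12\le\frac1N+\sqrt{\frac{10T\gamma^2}{4CN}}.$$

Hence $T=\Omega(NC/\gamma^2)=\Omega(nm/\varepsilon^2)$. ∎
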